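\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{proposition}{\quad Proposition}
\newtheorem{lemma}[proposition]{\quad Lemma}
\newtheorem{corollary}[proposition]{\quad Corollary}
\newtheorem{theorem}[proposition]{\quad Theorem}
\newtheorem{assumption}{\quad Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jr}{J_{\mathrm{rel}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{A Square-Root Noise Law for the Worst-Case Relaxation Gap in Energy-Efficient\\ Regular Packet Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point polls $N$ sensors, at most $L$ at a time, over unreliable links. It pays for transmission energy, and pays a penalty that grows with the time since each sensor's last delivery. Whittle's relaxation bounds the cost from below. For heterogeneous sensors, the general restless bandit guarantees exceed this bound by order $\sqrt N$, with constants that deteriorate as the links become reliable. We show that the worst-case excess is governed instead by the total failure probability $Q=\sum_n(1-p_n)$. For success probabilities $p_n$ bounded away from zero and nondecreasing penalties in $[0,1]$, we construct a policy whose total average cost is within $O(\sqrt Q+\log^4N)$ of the bound. This holds uniformly in $L$, the inter-delivery thresholds and the energy costs, with no attractor, mixing or non-degeneracy assumption. Conversely, every such vector of success probabilities occurs in an instance where all policies exceed the bound by $\Omega(\sqrt Q)-1$. The Whittle Index policy does not obey this law: on a two-class example it loses $\Omega(\sqrt N)$, however small the failure probability.
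\end{abstract}

\section{Introduction}
A control loop that is closed over a wireless network needs its measurements at regular intervals, and its sensors need to save their batteries. Guo, Singh, Kumar and Niu \cite{Guo} modeled this tradeoff as a restless bandit problem with $N$ clients, of which at most $L$ may transmit in a slot. They solved Whittle's relaxation \cite{Whittle}, in which this limit holds only on average, and derived the Whittle Index policy. For finitely many client classes, and under a global attractor assumption \cite{Weber,Verloop}, they showed that its total cost is within $o(N)$ of the relaxed optimum.

We ask how much is really lost because the limit must hold in every slot, and what causes the loss. There are two candidates. Clients with different periods collide, and failed transmissions disturb any plan that is made to keep them apart.

Later work has sharpened the $o(N)$ term without separating these causes. The attractor assumption was verified for certain two-class age-of-information problems in \cite{Kriouile}. Policies with total gap $O(\sqrt N)$ that do not need it were given in \cite{FTVA,Unichain}. Exponentially small gaps are known for a fixed non-degenerate arm model that is replicated $N$ times \cite{Gast,TwoSet}. For fully heterogeneous arms, the best general bound known to us is the $O(\sqrt N)$ of Zhang, Hong and Wang \cite{Zhang}; see also \cite{Narasimha}. It needs a uniform bound on the mixing times of the relaxed single-arm policies. In our model these times diverge as the links become reliable or the thresholds grow. High-reliability asymptotics for a fixed set of clients were studied in \cite{HighRel}. With perfect links, one channel and free energy, deciding whether the cost can be zero is the pinwheel problem \cite{Kawamura}, which is PSPACE-complete \cite{Fotakis}. Its large-period regime is studied in \cite{Bamboo,LargePeriods}.

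In this paper, we show that failures account for the worst-case loss, up to an additive polylogarithmic term. Let $p_n$ be the success probability of client $n$, and let $Q=\sum_n(1-p_n)$. Assume that all $p_n\ge p_0$ for a fixed $p_0>0$, and that each client's penalty is a nondecreasing function of its truncated age with values in $[0,1]$. We construct a policy whose total cost exceeds the relaxed optimum by
\[
O\big(\sqrt Q+\log^4N\big),
\]
with a constant that depends only on $p_0$. For every such vector $(p_n)$, we also give thresholds, energy costs and a value of $L$ for which every policy loses $\Omega(\sqrt Q)-1$. The worst-case gap is thus determined within a constant factor once $Q$ exceeds a constant multiple of $\log^8N$. Finally, we show that the Whittle Index policy can lose $\Omega(\sqrt N)$ even as $Q\to0$.

Two natural approaches fall short of this bound. Letting clients follow their relaxed policies independently leaves load fluctuations of order $\sqrt N$. Holding them to a timetable costs a correction for each failure, and this can add up to order $Q$. Our policy uses a timetable only for clients whose period sees few failures. Most of the other clients run independently, and a small reserve of reliable clients cancels a smoothed version of their fluctuations. The remaining noise is pooled in one queue. We borrow the use of simulated arms from \cite{FTVA}, the rounding by basic solutions and repeated halving from Alon and Graur \cite{Alon}, and the second-moment method for queues from Kingman \cite{Kingman}.

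\section{System Model}
There are $N\ge2$ clients and one access point (AP). Let $U_n(t)\in\{0,1\}$ indicate that client $n$ transmits in slot $t$. The AP must keep $\sum_nU_n(t)\le L$. A transmission succeeds with probability $p_n$, independently of all others, and the AP sees the outcome. It costs $\lambda_n=\eta E_n\ge0$, where $E_n$ is its energy and $\eta$ is the weight given to energy.

The state $Y_n(t)\in\{0,\dots,\tau_n\}$ is the age of client $n$, truncated at an integer threshold $\tau_n\ge1$. Thus $Y_n(t+1)=0$ after a delivery in slot $t$, and $Y_n(t+1)=(Y_n(t)+1)\wedge\tau_n$ otherwise. For a process $x(t)$, write
\[
\avg{x}:=\limsup_{t\to\infty}\frac1t\sum_{s<t}\E\,x(s).
\]
The cost of a policy $\pi$, from any fixed initial state, is
\[
J(\pi):=\Big\langle\sum_n\big(f_n(Y_n)+\lambda_nU_n\big)\Big\rangle .
\]
This is a total, and is not divided by $N$. The \emph{deadline penalty} $f_n(y)=\one\{y=\tau_n\}$ gives the problem of \cite{Guo}, where it is shown to be equivalent to charging $(D-\tau_n)^+$ for an inter-delivery time $D$.

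Let $J^*$ be the infimum of $J(\pi)$ over randomized history-dependent policies. Let $\Jr\le J^*$ be the infimum when only $\avg{\sum_nU_n}\le L$ is required.

\begin{assumption}\label{as}
For some $p_0>0$, every $p_n$ lies in $[p_0,1]$. Every $f_n$ is nondecreasing with values in $[0,1]$.
\end{assumption}

This assumption is in force throughout. Put
\[
q_n=1-p_n,\quad w_n=\frac1{p_n},\quad \bar w=\frac1{p_0},\quad Q=\sum_nq_n .
\]
We call $w_n$ the \emph{weight} of client $n$. The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $p_0$, and $\|\cdot\|_r$ is the $L^r$ norm. We use Rosenthal's inequality \cite{Rosenthal}: for independent centered $\xi_i$ and $r\ge2$,
\[
\E\Big|\sum_i\xi_i\Big|^r\le C_r\Big[\Big(\sum_i\E\xi_i^2\Big)^{r/2}+\sum_i\E|\xi_i|^r\Big].
\]
Only $r\le24$ will occur.

\section{Reduction to Threshold Rules}
For $T\in\{1,\dots,\tau_n\}$, the \emph{rule of period $T$} transmits exactly when $Y_n\ge T-1$. Its next attempt comes one slot after a failure, and $T$ slots after a success. Its mean inter-delivery time and its load are
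\[
\mu_n=T-1+w_n,\qquad a_n=\frac{w_n}{\mu_n}\in\Big[\frac1T,\frac{w_n}T\Big].
\]
Denote its average cost by $g_n$. A client that is \emph{off} never transmits, and costs $f_n(\tau_n)\le1$. For the deadline penalty, the threshold structure in the next lemma is due to \cite{Guo}.

\begin{lemma}\label{relax}
There are a set $\mathcal S$ of clients and periods $T_n$, $n\in\mathcal S$, such that $\sum_{\mathcal S}a_n\le L$, $g_n\le1$ on $\mathcal S$, and
\[
\sum_{n\in\mathcal S}g_n+\sum_{n\notin\mathcal S}f_n(\tau_n)\le\Jr+1 .
\]
\end{lemma}
\begin{proof}
Charge a single client an extra $\omega\ge0$ per transmission, and discount by $\gamma<1$. Value iteration shows that the value function $v$ is nondecreasing. Transmitting in state $y$ is optimal iff
\[
\gamma p_n\big[v((y+1)\wedge\tau_n)-v(0)\big]\ge\lambda_n+\omega .
\]
So either one of the $\tau_n$ rules is optimal, or being off is. One of these options is optimal along a sequence $\gamma\uparrow1$. As the MDP is finite, it minimizes the lower limit of the average cost \cite{Puterman}.

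Consider the linear program that mixes these options for each client and minimizes the cost, subject to total load at most $L$. By the above, its dual function is at most $\Jr$ for every $\omega$, and hence so is its value. A basic optimal solution mixes options for at most one client. Switching that client off adds at most $1$. No rule with $g_n>1$ is used, since being off would be better.
\end{proof}

We next create some spare capacity. Let
\[
k=\big\lceil20\bar w^2\sqrt Q+\log_2N\big\rceil .
\]
Switch off the $k$ clients of $\mathcal S$ with the shortest periods. This adds at most $k$ to the cost. If $|\mathcal S|\le k$, switching off all clients already gives the bound we seek, so assume that $|\mathcal S|>k$. Let $T_0$ be the longest period among these $k$ clients. The \emph{retained} clients have $T_n\ge T_0$ and total load at most $L-k/T_0$.

The retained clients of period $T$ form \emph{class $T$}. Their other parameters may differ. Let $Q_T$ be the sum of their $q_n$. If $Q_T<4T$, the clients of the class are called \emph{pinned}. Otherwise the class is \emph{heavy}. For a heavy class of $m$ clients, put
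\begin{gather*}
b=Q_T/T\ge4,\quad \bar q=Q_T/m,\quad \nu=m/T=b/\bar q,\\
\delta=\min\{\bar q,T^{-1/2}\},\qquad \rho=\delta^{1/4}\sqrt b/\bar q .
\end{gather*}
Since $\delta/\bar q\ge T^{-1/2}$ and $\rho/\nu=\delta^{1/4}/\sqrt b$, we have $2\le\rho T\le m/2$. The $\lfloor\rho T\rfloor$ most reliable clients of the class form its \emph{reserve}. Each of them has $q_n\le2\bar q$. The others are \emph{free}. Pinned and reserve clients together are called \emph{controlled}.

\begin{lemma}\label{count}
There are at most $\sqrt Q$ heavy classes. Moreover,
\begin{gather}
\sum_{\text{controlled}}q_n/T_n\le10\sqrt Q,\label{beta}\\
\Lambda:=\sum_{\text{free}}a_n+\sum_{\text{controlled}}\frac{w_n}{T_n}\le L-\frac k{2T_0}.\label{slack}
\end{gather}
\end{lemma}
\begin{proof}
Heavy classes have distinct periods whose sum is at most $Q/4$, which gives the first claim. In \eqref{beta}, pinned classes with $T\le\sqrt Q$ contribute at most $4$ each, and the other pinned classes contribute at most $\sqrt Q$ in all. The reserve of class $T$ contributes at most $2\bar q\rho\le2\sqrt{Q_T}\,T^{-5/8}$. By Cauchy--Schwarz, these terms sum to at most $2\sqrt{5Q}$. Finally,
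\[
\frac{w_n}{T_n}-a_n=\frac{w_n^2q_n}{T_n\mu_n}\le\frac{\bar w^2}{T_0}\,\frac{q_n}{T_n},
\]
so \eqref{slack} follows from \eqref{beta} and the choice of $k$.
\end{proof}

\section{Release Policy for the Original Problem}
At the start of each slot, the AP \emph{releases} some retained clients. A released client is \emph{pending} until its next delivery. In each slot, the AP schedules all pending clients, or the $L$ lowest-numbered ones if there are more. It remains to specify the releases.

\subsection{Pinned Clients}
These clients follow a fixed timetable. It is supplied by the following deterministic lemma, whose exponent we have not tried to optimize.

\begin{lemma}\label{table}
Consider at most $N$ clients, with weights $w_n\in[1,\bar w]$ and real periods $\sigma_n>0$ such that $\sum_nw_n/\sigma_n=1$. There are an integer $M$ and $M$-periodic multisets $\mathcal P_n\subset\mathbb R$ such that:
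\begin{enumerate}
\item $\mathcal P_n$ has at most $M/\sigma_n$ points per period.
\item If each point of $\mathcal P_n$ has weight $w_n$, every interval $I$ contains total weight at most $|I|+\bar w$.
\item For $x$ uniform on $[0,M)$,
\[
\sum_n\Pb\big[\mathcal P_n\cap(x-\sigma_n,x]=\emptyset\big]\lesssim\log^3N .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We start with regular points that are blurred by noise at all scales, and remove the noise one scale at a time. In turn, let $\ell_0$, $\kappa$ and $M$ be the smallest powers of two with
\begin{gather*}
\ell_0\ge4\pi\bar wN^2,\qquad \kappa\ge2,\quad 2^\kappa\ge\kappa\ell_0,\\
M\ge N\max\{\kappa\ell_0,\max\nolimits_n\sigma_n\}.
\end{gather*}
Then $\kappa\lesssim\log N$.

\emph{Anchors.} Give client $n$ exactly $M_n=\lfloor(1-1/N)M/\sigma_n\rfloor\ge1$ points per period, with anchors $x_{n,h}=\lfloor hM/M_n\rfloor$, $h\in\mathbb Z$. There are at most $M$ points per period in all. Every change below is made periodically, and sums over points run over one period unless stated otherwise. Define the \emph{defect} as
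\[
\frac1M\sum_{n,h}(x_{n,h+1}-x_{n,h}-\sigma_n)^+ .
\]
Initially it is at most $M^{-1}\sum_n(M-M_n\sigma_n+M_n)\le3$.

\emph{Noise.} For $\ell=\ell_0,\ell_0/2,\dots,1$, let $K_\ell$ be the probability law on the integers of $(-M/2,M/2]$ that is proportional to $|P_\ell|^2$, where
\[
P_\ell(z)=\Big(\frac1d\sum_{j=0}^{d-1}e^{2\pi \mathrm ijz/M}\Big)^{\kappa},\qquad d=\frac M{\kappa\ell}.
\]
On $\mathbb Z_M$, this law has only frequencies in $(-M/\ell,M/\ell)$. Parseval's identity gives $\|P_\ell(\cdot+1)-P_\ell\|_2\le(2\pi/\ell)\|P_\ell\|_2$. By Cauchy--Schwarz, it follows that
\begin{equation}\label{tv}
\sum_{z\in\mathbb Z_M}|K_\ell(z+1)-K_\ell(z)|\le4\pi/\ell .
\end{equation}
Also $P_\ell(0)=1$ and $|P_\ell(z)|\le(\kappa\ell/(2|z|))^\kappa$. So $Z_\ell\sim K_\ell$ satisfies
\begin{equation}\label{tail}
\E(|Z_\ell|-\kappa\ell)^+\le4^{-\kappa}(\kappa\ell)^2\le1 .
\end{equation}

Give each point the random position $x_{n,h}+Z_{\ell_0}+\dots+Z_1$, with independent summands. The \emph{density} at $z\in\mathbb Z_M$ is the expected weight positioned there. On any interval of integers, the number of anchors of client $n$ is within $1$ of $M_n/M$ times the length. Summation by parts and \eqref{tv} therefore bound the density everywhere by
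\[
\sum_nw_n(M_n/M+4\pi/\ell_0)\le1 .
\]

\emph{Removing one scale.} We process $\ell=\ell_0,\dots,2$ in this order. At stage $\ell$, each point is either \emph{frozen}, and is not changed again, or \emph{live}, with position $x+Z_\ell+\dots+Z_1$, where $x$ is its current anchor. Initially all points are live. We change the law of $Z_\ell$ for each live point while preserving
\begin{gather*}
\sum_{\text{live}}w\,\E\,e^{2\pi\mathrm ij(x+Z_\ell)/M}\quad(1\le j\le2M/\ell),\\
\sum_{\text{live}}\E(|Z_\ell|-\kappa\ell)^+ .
\end{gather*}
These are at most $5M/\ell$ real linear constraints. They preserve the density, because $Z_{\ell/2}$ removes all higher frequencies. By \eqref{tail}, the last sum is at most $M$.

Inductively, at most $5M/\ell$ points are frozen before this stage. So the live points can be split into $O(M/\ell)$ blocks, each made of at most $\ell$ consecutive points of one client. Require all points of a block to use the same law, and move to a vertex of the resulting polytope. At a vertex, at most $5M/\ell$ blocks have a law that is not a point mass. Fix the other blocks, and add their now deterministic shifts to their anchors. Halve the remaining blocks and repeat. The polytope stays nonempty, since each half can keep the law of its parent. After $1+\log_2\ell$ rounds, at most $5M/\ell$ single points remain. Freeze them with their current anchors and position laws.

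The stage creates $O((M/\ell)\log\ell)$ blocks, and the distance between consecutive anchors changes only at the ends of blocks. A shift $z$ satisfies $|z|\le\kappa\ell+(|z|-\kappa\ell)^+$. Hence the defect grows by $O(\kappa\log\ell)$. In the same way, the expected distances of the newly frozen points from their anchors sum to $O(\kappa M)$.

After the last stage, add a uniform $[0,1)$ variable to each position. The expected weight is now a measure on $\mathbb R$ of density at most $1$. The defect is $\lesssim\log^3N$, and the expected distances from the anchors sum to $\lesssim M\log^2N$.

\emph{Final positions.} Index the points by $i$, with anchors $x_i$, weights $w_i$ and random positions $z_i$. Let $F$ be a cumulative weight function of the anchors on $\mathbb R$. Summing over all points on the line, put
\[
G(x)=F(x)+\sum_iw_i\big(\Pb[z_i\le x]-\one\{x_i\le x\}\big).
\]
Then $G$ is nondecreasing and $1$-Lipschitz, and $\int_0^M|F-G|\lesssim M\log^2N$. The jumps of $F$ assign to the points disjoint intervals $I_i$, of lengths $w_i$, that tile the vertical axis periodically. Measuring the area between the two graphs horizontally gives
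\[
\sum_i\int_{I_i}|G^{-1}(v)-x_i|\,dv=\int_0^M|F-G| .
\]
Place point $i$ at $y_i=G^{-1}(v_i)$, where $v_i$ is the midpoint of $I_i$. By monotonicity, the $i$-th integral is at least $w_i|y_i-x_i|/2$. So the points $y_i$ also have defect $\lesssim\log^3N$.

Statement 1) is clear. If $y_i\in I$, then $v_i\in G(I)$, which is an interval of length at most $|I|$. This gives 2). For every $x$ and $n$ there is an $h$ with $y_{n,h}\le x<y_{n,h+1}$. If $(x-\sigma_n,x]$ misses $\mathcal P_n$, then $x\in[y_{n,h}+\sigma_n,y_{n,h+1})$. So the sum in 3) is at most the defect.
\end{proof}

Divide the pinned clients into groups with $q_n\in(2^{-j},2^{1-j}]$, $1\le j\le\lceil\log_2N\rceil$, and a last group that contains the rest. For a nonempty group $j$, let $\Lambda_j=\sum w_n/T_n$, and apply Lemma \ref{table} with $\sigma_n=\Lambda_jT_n$. Draw $x$ uniformly from $[0,M)$. In slot $t$, release the clients that have a point in $(x+\Lambda_j(t-1),x+\Lambda_jt]$.

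\subsection{Free Clients}
Each free client has a \emph{virtual copy} that follows the rule of period $T$ and is never blocked. The copies start from independent stationary histories on $t<0$, which the AP simulates. Let $V_n(t)$ indicate a virtual attempt in slot $t$, and $B_n(t)$ a virtual failure. The client is released at each \emph{virtual start}, that is, $T$ slots after each virtual success. It is initially pending iff $B_n(-1)=1$.

The outcomes of the virtual attempts are drawn in order, as follows. Each real transmission of the client supplies its next undrawn outcome. If the outcome of the virtual attempt in slot $v$ is still undrawn at the end of slot $v+T-1$, the AP simulates it. Thus the AP knows each virtual start in time.

A pending client has not yet drawn a success since its latest virtual start. Indeed, a real success ends its pending status, and a simulated success is followed at once by a new start. By induction, the outcome for virtual slot $v\ge0$ is drawn in one of the slots $v,\dots,v+T-1$. Consequently,
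\begin{equation}\label{coupling}
B_n(t)=1\ \Longrightarrow\ n\text{ is pending after slot }t,
\end{equation}
and $\avg{U_n}\le a_n$. Each outcome is a fresh Bernoulli$(p_n)$ variable when it is drawn. So the virtual copies are independent and stationary, whatever the real delays are.

Fix a heavy class. Define $\Phi$ on $\mathbb Z$ by $\Phi(0)=0$ and
\[
\Phi(t)-\Phi(t-1)=\sum_n\big(w_n\one\{n\text{ starts in slot }t\}-a_n\big),
\]
where the sum is over the free clients of the class. The next lemma shows that $\Phi$ fluctuates according to the size of the class, but over whole periods only according to its noise.

\begin{lemma}\label{moments}
For integers $j\ge0$ and $0\le h\le T$,
\begin{align}
\|\Phi(t+j)-\Phi(t)\|_{24}&\lesssim\sqrt{\nu j},\label{m1}\\
\|\Phi(t+hT)-\Phi(t)\|_4&\lesssim\sqrt{bh}.\label{m2}
\end{align}
\end{lemma}
\begin{proof}
Consider one copy and drop its index. Let $R(s,t]$ count its starts in the slots of $(s,t]$. Let $\psi(t)$ be the expected time to its next start, given its history through slot $t$. This equals $T$ after a success and $T+w$ after a failure, and it falls by one in an idle slot. Hence
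\begin{multline*}
\psi(t)-\psi(t-1)=\mu R(t-1,t]-1\\+V(t)\big(1-w(1-B(t))\big).
\end{multline*}
The last term is a bounded martingale difference, and $1\le\psi\le\mu+1$. By Azuma's inequality, conditionally on any history through slot $t$,
\begin{equation}\label{renewal}
\|R(t,t+j]-j/\mu\|_{24}\lesssim1+\sqrt j/T .
\end{equation}
For $j\le T$, the count is Bernoulli with mean at most $j/T$. So for all $j$ and $2\le r\le24$, its $r$-th absolute central moment is $\lesssim j/T+(j/T)^{r/2}$. Since $\nu\ge1$, Rosenthal's inequality gives \eqref{m1}.

Next, $R(s,s+T]=1-B(s)$. Therefore
\[
K:=h-R(t,t+hT]=\sum_{l<h}B(t+lT)
\]
is a nonnegative integer with mean $hqa\lesssim hq/T$. Condition on the history up to the first $l$ with $B(t+lT)=1$, and apply \eqref{renewal} from that slot. As $h\le T$ and $1-T/\mu\le\bar w/T$, the conditional fourth moment of $K$ is $\lesssim1$. Thus $\E K^2\le\E K^4\lesssim\Pb[K\ge1]\lesssim hq/T$. Since $b\ge1$, Rosenthal's inequality gives \eqref{m2}.
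\end{proof}

\subsection{Reserve Clients}
The reserve of a heavy class cancels an average of $\Phi$ over recent periods and neighboring slots. The averaging will make the costs of the different classes summable. Let $H=\lceil\sqrt T\rceil$ and $u=\lceil\bar q\sqrt T\rceil$, so that $\bar q/\delta\le u\le2\bar q/\delta$. Let $A=\sum w_n/T$, summed over the reserve, so that $\rho/2\le A\le\bar w\rho$. Define
\begin{gather*}
\hat\Phi(t)=\frac1{Hu}\sum_{h=0}^{H-1}\sum_{i=0}^{u-1}\Phi(t-hT-i),\\
\Gamma(t)=At-\hat\Phi(t),\qquad \Gamma^*(t)=\max_{-1\le s\le t}\Gamma(s).
\end{gather*}
The reserve is released in a fixed cyclic order. In slot $t$, the AP continues along this order for as long as the weight it has released since time $0$ stays at most $\Gamma^*(t)-\Gamma(-1)$. Let $\epsilon(t)\in[0,\bar w)$ be the unused remainder. Write
\[
\Xi(t)=\Gamma^*(t)-\Gamma(t),\qquad \Delta_j(t)=\hat\Phi(t)-\hat\Phi(t-j).
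\]

\begin{lemma}\label{reserve}
Uniformly in $t$:
\begin{enumerate}
\item $\|\Phi-\hat\Phi\|_4\lesssim\sqrt{Q_T}\,T^{-1/4}$.
\item $\|\Delta_T\|_4+\bar q\|\Delta_1\|_4+\|\Xi\|_4\lesssim\sqrt{Q_T}\,T^{-3/4}$.
\item For $t\ge T$, at most $|\Delta_T(t)|+\Xi(t-T)+\bar w$ clients of the reserve have no release in $(t-T,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{moments}, the norm in 1) is $\lesssim\sqrt{bH}+\sqrt{\nu(u-1)}\lesssim\sqrt b\,T^{1/4}$.

The right side of 2) equals $\sqrt b\,T^{-1/4}$. Telescoping in $h$ and using \eqref{m2} gives $\|\Delta_T\|_4\lesssim\sqrt{b/H}$. Telescoping in $i$ and using \eqref{m1} gives
\[
\|\Delta_1\|_{24}\lesssim\sqrt{\nu/u}\le\rho\delta^{1/4},
\]
so $\bar q\|\Delta_1\|_4\lesssim\sqrt{b\delta}$. We also have $\|\Delta_j\|_{24}\le j\|\Delta_1\|_{24}$ and $\|\Delta_j\|_{24}\lesssim\sqrt{\nu j}$. Together these give
\[
\|\Delta_j\|_{24}\lesssim\rho j\,\delta^{1/4}\min\{1,u/j\}^{1/2}.
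\]
Since $\Xi\le\sup_{j\ge1}(\Delta_j-\rho j/2)^+$,
\begin{align*}
\E\,\Xi^4&\le\sum_{j\ge1}\frac{\E|\Delta_j|^{24}}{(\rho j/2)^{20}}
\lesssim\rho^4\delta^6\sum_{j\ge1}j^4\min\{1,u/j\}^{12}\\
&\lesssim\rho^4\delta^6u^5\lesssim b^2\delta^2\le b^2/T .
\end{align*}

For 3), the weight released in $(t-T,t]$ is at least $AT-\Delta_T(t)-\Xi(t-T)-\bar w$, and the whole reserve weighs $AT$. If some client is missed, then no client is released twice. Every weight is at least one, so the claim follows.
\end{proof}

As $\E\,\Gamma^*(t)-At$ is bounded, each reserve client is released at rate $1/T$. Each pinned client is released at rate at most $1/T_n$, by Lemma \ref{table}. No controlled client is initially pending. Each delivery uses up a release, and the expected number of transmissions is $w_n$ times that of deliveries. Hence every retained client satisfies
\begin{equation}\label{rate}
\avg{U_n}\le w_n/T_n .
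\end{equation}

\section{The Near-Optimality of the Release Policy}
Set $B_n\equiv0$ for controlled clients. Call a client \emph{waiting} after slot $t$ if it is pending and $B_n(t)=0$. Let $X(t)$ be the total weight of the waiting clients.

\begin{lemma}\label{queue}
$\avg X\lesssim k$.
\end{lemma}
\begin{proof}
Call a process $x$ \emph{moderate} if $|x(t)|\le Ck+\zeta(t)$, where $\zeta(t)\ge0$ and $\|\zeta(t)\|_4\le CkT_0^{-1/4}$ for all $t$, with $C$ depending only on $p_0$. By Cauchy--Schwarz,
\begin{equation}\label{cs}
\sum_{T\ge T_0}\sqrt{Q_T}\,T^{-3/4}\lesssim\sqrt Q\,T_0^{-1/4}.
\end{equation}
We first identify some moderate processes.

\emph{Released weight.} For a pinned group, let $D_j(t)$ be the maximum, over $i\ge0$, of the weight it released in the last $i$ slots minus $\Lambda_ji$. By Lemma \ref{table}, $0\le D_j\le\bar w$. For a heavy class, take instead $\Phi-\hat\Phi+\Xi-\epsilon$. Let $D$ be the sum of all these processes. By construction, the weight released in slot $t$ is at most
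\begin{equation}\label{arrivals}
\Lambda+D(t)-D(t-1),
\end{equation}
and $D(t)$ is known at the start of slot $t$. The terms $D_j$ and $\epsilon$ sum to $\lesssim k$, by Lemma \ref{count}. The terms $\Phi-\hat\Phi$ are centered and independent across classes, so by Lemma \ref{reserve} and Rosenthal's inequality their sum has fourth moment $\lesssim Q^2/T_0$. The terms $\Xi$ are covered by \eqref{cs}. So $D$ is moderate.

\emph{Noise of the releases.} Let $r(t)$ be the sum of $w_n-1=w_nq_n$ over the distinct controlled clients released in slot $t$. Pinned group $j$ contributes $\lesssim2^{-j}(\Lambda_j+1)$, and the last group contributes at most $\bar w$. A reserve releases weight at most $A+|\Delta_1|+\bar w$, and so contributes $\lesssim\bar q\rho+\bar q|\Delta_1|+1$. By Lemma \ref{count} and its proof, Lemma \ref{reserve} and \eqref{cs}, $r$ is moderate.

\emph{Virtual activity.} With sums over all free clients, put $m_0=\sum w_nq_na_n$ and
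\[
\tilde V=\sum(w_n-1)V_n-m_0,\qquad \tilde B=\sum w_nB_n-m_0 .
\]
Each is a centered sum of bounded independent terms, of variance $\lesssim Q/T_0$. By Rosenthal's inequality, both are moderate.

\emph{Drift.} Let $W(t)$ be the pending weight after slot $t$. Using \eqref{coupling}, define
\[
Z:=W-m_0-D=X+\tilde B-D .
\]
Write $Z(t)=y(t)+\xi(t)$, where $y(t)$ is the conditional mean of $Z(t)$ given what the AP knows at the start of slot $t$. A transmission by client $n$ lowers $W$ by an amount with mean $1$ and variance $w_nq_n$. So \eqref{rate} gives $\avg{\xi^2}\lesssim Q/T_0$.

Let $s=k/(2T_0)$. If $L$ clients transmit in slot $t$, then \eqref{slack} and \eqref{arrivals} give $y(t)\le Z(t-1)-s$. Otherwise every pending client transmits, and contributes $w_n-1\le(1-p_0)w_n$ to the conditional mean of $W(t)$. Each such client was waiting after slot $t-1$, or has $V_n(t)=1$, or is a controlled client that was just released. Therefore, on every sample path,
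\begin{align*}
y(t)&\le(1-p_0)X(t-1)+\tilde V(t)+r(t)-D(t)\\
&=(1-p_0)Z(t-1)+e(t),
\end{align*}
where $e$ is moderate. In both cases,
\[
y(t)\le\max\big\{Z(t-1)-s,\ (e(t)+s)/p_0\big\}.
\]

Choose $z_0\lesssim k$ such that $(e+s)/p_0\le z_0-k+\zeta$, where $\zeta\ge0$ and $\E\zeta^4\lesssim k^4/T_0$. Let $\varphi(z)=((z-z_0)^+)^2$. Then
\begin{align*}
\varphi\big((e+s)/p_0\big)&\le\zeta^4/k^2,\\
\varphi(z-s)&\le\varphi(z)-2s(z-z_0)^++s^2,\\
\varphi(y+\xi)&\le\varphi(y)+\varphi'(y)\xi+\xi^2 .
\end{align*}
Combining these, we get
\begin{multline*}
\E\varphi(Z(t))-\E\varphi(Z(t-1))\le-2s\,\E(Z(t-1)-z_0)^+\\+s^2+Ck^2/T_0+\E\,\xi(t)^2 .
\end{multline*}
Sum over $t$, and use $\varphi\ge0$ and $\E\varphi(Z(-1))<\infty$. This yields
\[
\avg{(Z-z_0)^+}\lesssim s+\frac{k^2+Q}{sT_0}\lesssim k .
\]
Finally, $\E X=\E Z+\E D$, and $D$ is moderate.
\end{proof}

\begin{theorem}\label{main}
Under Assumption \ref{as}, for every $L$, all thresholds and all energy costs, the release policy $\pi$ satisfies
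\[
J(\pi)\le\Jr+C\big(\sqrt Q+\log^4N\big),
\]
where $C$ depends only on $p_0$.
\end{theorem}
\begin{proof}
By Lemma \ref{relax}, and since only $k$ further clients were switched off, it suffices to compare the cost of each retained client with its $g_n$. Initial transients do not affect the averages.

Consider a free client. It uses no more energy than its copy, whose cost is $g_n$. Call it \emph{stale} if it has had no real delivery in or after the slot of its latest virtual success. When it is not stale, its age is at most that of its copy. So its excess cost is at most the fraction of time for which it is stale. Consider a virtual success in slot $v$. If this outcome came from a real transmission, the client is stale only until that transmission, and is waiting meanwhile. If it was simulated, the client is waiting after each of the slots $v,\dots,v+T-1$. The remaining slots before the next virtual success are virtual failures, whose conditional expected number is $w_n-1$. Hence the free clients together have excess cost at most $\bar w\avg X$.

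Consider a controlled client. As $\lambda_na_n\le g_n\le1$, \eqref{rate} bounds its energy cost by
\[
\lambda_na_n\,\mu_n/T_n\le\lambda_na_n+\bar wq_n/T_n .
\]
Let $\alpha(t)$ be the age it would have if every release were delivered immediately. Its real age $Y_n(t)$ is at most $\alpha(t)$, unless it is waiting after slot $t-1$. Let $\bar f_n$ be the mean of $f_n(0),\dots,f_n(T_n-1)$. Between releases, $\alpha$ runs through $0,1,2,\dots$. So over the slots with $\alpha<T_n$, the mean of $f_n(\alpha)$ is at most $\bar f_n$. In turn, $\bar f_n$ is at most the average penalty of the rule of period $T_n$, since each cycle of that rule visits the ages $0,\dots,T_n-1$ once and otherwise only higher ones. So the excess penalty is at most the fraction of time for which the client is waiting or has $\alpha\ge T_n$.

It remains to count the clients with $\alpha\ge T_n$. By Lemma \ref{table}, their expected number is $\lesssim\log^3N$ in each of the $O(\log N)$ pinned groups. By Lemmas \ref{count} and \ref{reserve} and \eqref{cs}, it is $\lesssim\sqrt Q$ in all reserves together. Now \eqref{beta} and Lemma \ref{queue} complete the proof.
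\end{proof}

The policy is constructive. For fixed $p_0$, the period $M$ is polynomial in $N$ and $\max_n\tau_n$, and the vertices in Lemma \ref{table} can be found by Gaussian elimination. So the setup takes a number of real operations, including evaluations of elementary functions, that is polynomial in these two quantities. Each slot then takes $O(N)$ operations.

\section{Lower Bounds and Comparison with the Index Policy}
All instances in this section use the deadline penalty of \cite{Guo}. If $\xi$ is a centered sum of independent Bernoulli variables with variance $v$, then $\E\xi^4\le3v^2+v$. H\"older's inequality gives
\begin{equation}\label{anti}
2\,\E\xi^+=\E|\xi|\ge v/\sqrt{3v+1}.
\end{equation}

\begin{theorem}\label{lower}
We have $J^*-\Jr\ge p_0^2\sqrt Q/64-1$ in each of the following cases:
\begin{enumerate}
\item The $p_n\in[p_0,1]$ are arbitrary, $\tau_n=2$, $\lambda_n=p_n(1+q_n/2)$, and $L=\lceil\sum_n1/(1+p_n)\rceil$.
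\item $L$ is arbitrary, $\eta=0$, and there are $N=\lfloor L(1+(\tau-1)p)\rfloor$ clients with common values $p\ge p_0$ and $\tau\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $Q\ge1$.

For 1), the rule of period $2$ has $a_n=1/(1+p_n)$ and $g_n=(1+q_n)/2$. So $\Jr\le\sum_ng_n$. Let $I_n=\one\{Y_n\ge1\}$, and let $h_n$ take the values $0$, $g_n$, $g_n+1$ in the states $0$, $1$, $2$. Checking each state and action shows that
\begin{multline*}
f_n(Y_n)+\lambda_nU_n+\E\big[h_n(Y_n(t+1))\,\big|\,Y_n,U_n\big]\\
=h_n(Y_n)+g_n+\tfrac12p_n|U_n-I_n| .
\end{multline*}
Fix a feasible policy. Take all time averages along a sequence of horizons on which they converge. Put $d_n=\avg{|U_n-I_n|}$ and $d=\sum_nd_n$. Then the cost is at least $\Jr+p_0d/2$.

From $\avg{I_n}=1-p_n\avg{U_n}$, both $\avg{U_n}$ and $\avg{I_n}$ are within $d_n$ of $a_n$. Let $S=\sum_nI_n$. Since $(S-L)^+\le\sum_n|U_n-I_n|$,
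\[
\avg{|S-L|}=2\avg{(S-L)^+}+L-\avg S\le3d+1 .
\]
Given the history and the actions in slot $t$, $S(t+1)$ is a constant plus a centered Bernoulli sum $\xi$ of variance $v(t)=\sum_nU_n(t)p_nq_n\le Q$. As $a_n\ge1/2$, we have $\avg v\ge p_0Q/2-d/4$. Also $\E|\xi-c|\ge\E|\xi|/2$ for every constant $c$. So \eqref{anti} gives
\[
3d+1\ge\frac{p_0Q/2-d/4}{2\sqrt{3Q+1}} .
\]
Hence $4d+1\ge p_0\sqrt Q/8$, which proves the claim.

For 2), let $\theta=\tau-1$ and $q=1-p$. The rule of period $\tau$ gives $\Jr\le Nq/(1+\theta p)\le qL$. Let $S(t)$ count the clients of age at least $\theta$. The conditional expected penalty in slot $t+1$ is at least $qS+p(S-L)^+$. Further, $N-S(t)$ is at most the number of deliveries in the previous $\theta$ slots, which is stochastically dominated by a Binomial$(L\theta,p)$ variable $\beta$. Since $N>L+L\theta p-1$,
\[
J^*\ge q(L-1)+p\,\E(L\theta p-\beta)^+-p .
\]
The variance of $\beta$ is at least $p_0Q/2$. So \eqref{anti} gives $J^*-\Jr\ge p_0^2\sqrt Q/8-1$.
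\end{proof}

Theorems \ref{main} and \ref{lower} together give the square-root law.

\begin{corollary}
Fix any $(p_n)\in[p_0,1]^N$. Taking the supremum over $L$, thresholds, energy costs and penalties that satisfy Assumption \ref{as},
\[
\frac{p_0^2}{64}\sqrt Q-1\le\sup(J^*-\Jr)\le C\big(\sqrt Q+\log^4N\big).
\]
\end{corollary}

We now turn to the Whittle Index policy. By \cite{Guo}, for $p_n\in(0,1)$ the index of client $n$ in state $i<\tau_n$ is $p_n(i+1)q_n^{\tau_n-i-1}-\lambda_n$, and the states $\tau_n-1$ and $\tau_n$ have the same index. The policy schedules the clients with the largest positive indices, up to $L$ of them. Let $J_{\mathrm{ind}}$ be its cost.

\begin{proposition}
Let $N=3m$. Give all clients $\lambda_n=1/2$ and the same failure probability $q=1-p\in(0,1/4]$. Let $2m$ clients have $\tau_n=2$ and $m$ clients have $\tau_n=1$, and let $L=m+\lceil2m/(1+p)\rceil$. Then
\[
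J_{\mathrm{ind}}-\Jr\ge\sqrt N/50-1 .
\]
\end{proposition}
\begin{proof}
Clients with $\tau_n=2$ have a negative index in state $0$, and index $2p-1/2$ otherwise. The others always have index $p-1/2>0$. Since $L\ge2m$, the former are never blocked, and they follow the rule of period $2$ independently. As $q>0$, the number $S$ of them that transmit converges in law to Binomial$(2m,1/(1+p))$. Its variance is at least $24m/49$.

In steady state, $(S-\lceil\E S\rceil)^+$ clients with $\tau_n=1$ are blocked in a slot. Each of them costs $p-1/2\ge1/4$ more than if it had transmitted. Never blocking them is feasible for the relaxation. So the gap is at least $(\E(S-\E S)^+-1)/4$, and \eqref{anti} completes the proof.
\end{proof}

On these instances, Theorem \ref{main} gives $J^*-\Jr=O(\sqrt{qN}+\log^4N)$. So for all $q$ below a fixed constant and all large $N$, the Whittle Index policy is $\Omega(\sqrt N)$ from the true optimum.

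Our results leave three questions open. We have not determined the dependence on $p_0$ as $p_0\to0$, nor the exact order of the worst-case gap when $Q$ is below $\log^8N$. The law is also a worst-case statement for each vector of success probabilities, and a particular instance may have a much smaller gap.

\end{document}
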